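\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bq}{\bar q}
\newcommand{\mI}{\mathsf I}
\newcommand{\mS}{\mathsf S}
\newcommand{\mJ}{\mathsf J}
\newcommand{\mC}{\mathsf C}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Limit laws for the overlaps on the Nishimori line:\\ the ordered phase and the critical window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlaps of the Sherrington--Kirkpatrick model on the Nishimori line are known to obey a central limit theorem at high temperature. We prove a joint limit law at every temperature. Near the critical point $\lambda=1$ the fluctuations are Gaussian, up to global spin flips, exactly when $N|\lambda-1|^3\to\infty$. In the critical window the overlaps multiplied by $N^{1/3}$ converge to a non-Gaussian array. We treat general bounded spins, and show that at a generic continuous threshold the critical law depends on the prior only through its squared skewness.
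\end{abstract}

\section{Introduction}

The Curie--Weiss model shows what a complete fluctuation theory of a mean-field order parameter looks like. The magnetization is asymptotically Gaussian at high temperature, Gaussian within each pure phase at low temperature, and non-Gaussian on a larger scale at the critical point \cite{EN}. For the overlap of the Sherrington--Kirkpatrick (SK) model, normal fluctuations at high temperature are classical \cite{GT,T1}. In zero field they persist up to a distance of order $N^{-1/3}$ from the critical temperature \cite[Section 11.7]{T2}. The critical point was reached recently by Du and Huang \cite{DH1,DH2}. They compared the Ising and spherical models and expressed the limiting overlap law through the Airy point process. The comparison of the free energies was extended to a window of temperatures in \cite{CLSX}.

We consider the model on the Nishimori line \cite{Nishi}, where the Gaussian couplings have mean and variance both equal to $\lambda/N$. After a gauge transformation, its Gibbs measure is the posterior law of a uniform signal $x^*\in\{-1,1\}^N$ given
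\begin{equation}\label{eq:channel}
y_{ij}=\sqrt{\lambda/N}\,x_i^*x_j^*+z_{ij},\qquad 1\le i<j\le N,
\end{equation}
with independent standard Gaussians $z_{ij}$. The magnetization becomes the overlap with $x^*$. For a general prior on the $x_i^*$, \eqref{eq:channel} is the spiked Wigner model, whose pressure is replica symmetric \cite{DAM,LM}.

El Alaoui, Krzakala and Jordan \cite{EKJ} proved that the overlap concentrates on the scale $N^{-1/2}$ and computed its variance. Camilli, Contucci and Mingione \cite{CCM} then proved a central limit theorem (CLT) for the whole overlap array. Both works require that $\lambda$ lie below the threshold $\lambda_c$ or that the prior be asymmetric, and neither method applies at a critical point. The symmetric ordered phase is left open in \cite[Section 2.1]{EKJ}, and the critical point in \cite[Section 6]{CCM}. For Ising spins, these results cover only $\lambda<1$.

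This paper treats both missing regimes. We remove the symmetry restriction from the CLT and give a rate. We prove that the overlap array has a scaling limit in the window $\lambda=1+wN^{-1/3}$, and we determine which priors share the same limit. Finally, we show that the Gaussian regime extends exactly to this window. The critical law is not obtained from that of \cite{DH2}: at $\lambda=1$ the centered and planted disorders are asymptotically singular, by \cite[Theorem 1.3]{DH1}. Our proof uses no random matrix theory. We show that, at fixed $w$, adding one spin changes the law of the rescaled overlaps by $O(N^{-4/3})$, which is summable.

Several ingredients are borrowed. The cavity interpolation is Talagrand's \cite{T1}, in the Bayesian form of \cite{EKJ,CCM}. Higher order cavity expansions near the critical SK temperature go back to Talagrand and Chatterjee \cite[Section 11.7]{T2}. Our a priori estimate combines the constrained interpolation of \cite{EKJ} with Guerra's bound for fractional moments \cite{T07}. The calculation is guided by two ideas from physics: the cubic replica action for finite-size scaling \cite{PRS}, and the role of the signal as one more replica on the Nishimori line \cite{LH}.

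Section \ref{sec:def} states the results and Section \ref{sec:tools} prepares the tools. Sections \ref{sec:clt}, \ref{sec:crit} and \ref{sec:cross} contain the proofs, and Section \ref{sec:concl} lists what remains open. Estimates on the scalar channel are in the Appendix.

\section{Definitions and main results}\label{sec:def}

Let $P$ be a probability measure on $[-K,K]$, let $X\sim P$, and let the $x_i^*$ in \eqref{eq:channel} be i.i.d.\ with law $P$. The Boltzmann--Gibbs measure is the posterior
\[
\frac1{\mathcal Z}\exp\Big(\sum_{i<j}\Big[\sqrt{\frac\lambda N}\,y_{ij}x_ix_j-\frac{\lambda}{2N}x_i^2x_j^2\Big]\Big)\,dP^{\otimes N}(x).
\]
Replicas $x^1,x^2,\dots$ are independent samples from it, and $\nu=\E\langle\cdot\rangle$ is the quenched measure. The Nishimori identities say that $x^*$ may be used as a further replica. The overlaps are $q_{ab}=N^{-1}x^a\cdot x^b$, $a\ne b$.

A \emph{test function} is a smooth function $f$ of an array $u=(u_{ab})_{1\le a<b\le n}$ whose derivatives of all orders have polynomial growth. We put
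\[
\|f\|_d=\sup_u\,(1+|u|)^{-d}\big(|f|+|\nabla f|+|\nabla^2f|\big)(u).
\]

For $r,q\ge0$ and a standard Gaussian $z$, let
\[
\ell_r(y)=\int e^{\sqrt r\,yx-rx^2/2}\,dP(x),\quad
\psi(r)=\E\,\ell_r(z)\log\ell_r(z),\quad
\Phi(q)=\psi(\lambda q)-\frac{\lambda q^2}4 .
\]
The limiting pressure is the convex function $p(\lambda)=\max_{q\ge0}\Phi(q)$ \cite{LM}, and $\lambda_c=\sup\{\lambda\ge0:p(\lambda)=0\}$. Let $\mathsf m$ and $\mathsf v$ be the conditional mean and variance of $X$ given $\sqrt rX+z$. It is standard that $F:=2\psi'$ satisfies $F(r)=\E\mathsf m^2$ and $F'(r)=\E\mathsf v^2$. Every maximizer of $\Phi$ solves $q=F(\lambda q)$. We call $\lambda>0$ \emph{regular} if the maximizer $\bq$ is unique and
\[
\Delta:=1-\lambda F'(\lambda\bq)>0 .
\]
We say that \emph{the symmetry is broken} if $P$ is symmetric and $\bq>0$. In that case we put $\tilde q_{ab}=|q_{ab}|$, and otherwise $\tilde q_{ab}=q_{ab}$.

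Consider three matrices indexed by pairs of replicas: the identity $\mI$, the matrix $\mS_{ab,cd}=|\{a,b\}\cap\{c,d\}|$, and the all-ones matrix $\mJ$. At $r=\lambda\bq$ put $c_2=\E\mathsf v^2$, $c_1=\E\mathsf m^2\mathsf v$ and $c_0=\E\mathsf m^4-\bq^2$. Define the positive semidefinite matrix
\begin{equation}\label{eq:Sigma}
\Sigma=\frac{c_2}{\Delta}\,\mI+\frac{c_1}{\Delta(\Delta+\lambda c_1)}\,\mS
+\frac1{\Delta^2}\Big(c_0+\frac{4\lambda c_1^2}{\Delta+\lambda c_1}\Big)\mJ .
\end{equation}

\begin{theorem}[Regular points]\label{th:clt}
Let $P$ be any bounded prior and let $\lambda$ be regular. For every test function $f$,
\[
\nu\Big(f\big(\sqrt N(\tilde q_{ab}-\bq)_{a<b\le n}\big)\Big)=\E f(\mathbf g)+O(N^{-1/2}),\qquad \mathbf g\sim\mathcal N(0,\Sigma).
\]
If the symmetry is broken, the signs $(\sgn q_{ab})$ converge jointly with these fluctuations to $(\epsilon_a\epsilon_b)$, where the $\epsilon_a$ are independent uniform signs, independent of $\mathbf g$.
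\end{theorem}

For the critical point we write $\kappa=\E X^3$ and $\omega=1-\kappa^2/2$, and assume
\begin{equation}\tag{H}\label{H}
\E X=0,\qquad \E X^2=1,\qquad \kappa^2<2,\qquad \psi(r)<r^2/4\quad\text{for all }r>0 .
\end{equation}
The last condition says that $0$ is the only maximizer of $\Phi$ at $\lambda=1$, so that a continuous transition occurs at $\lambda_c=1$. By \eqref{eq:psi} below it already forces $\kappa^2\le2$. The third condition therefore removes only a boundary case.

\begin{theorem}[Critical window]\label{th:crit}
Assume \eqref{H} and let $\lambda=1+wN^{-1/3}$, $w\in\R$. There is an exchangeable random array $\mathbf Q=(Q_{ab})_{1\le a<b<\infty}$ with the following properties.
\begin{enumerate}
\item[(a)] For every test function $f$, uniformly for $w$ in bounded sets,
\[
\nu\Big(f\big((N^{1/3}q_{ab})_{a<b\le n}\big)\Big)=\E f(\mathbf Q)+O(N^{-1/3}).
\]
The limit is continuous in $w$.
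\item[(b)] For every test function $g$ of $n$ replicas and all $a<b\le n$,
\begin{equation}\label{eq:SDlimit}
\E\Big[\partial_{ab}g+g\Big(wQ_{ab}+\frac{\kappa^2}2Q_{ab}^2+\sum_{\substack{c\le n\\ c\ne a,b}}Q_{ac}Q_{bc}-(n-1)Q_{a,n+1}Q_{b,n+1}\Big)\Big]=0 .
\end{equation}
\item[(c)] $Q_{12}$ has a bounded density, and there are $c,C>0$ such that
\[
e^{-Cu^3}\le\Prob(|Q_{12}|>u)\le e^{-cu^3}\qquad\text{for all large }u.
\]
In particular, $Q_{12}$ is not Gaussian.
\item[(d)] Two pairs $(P,w)$ and $(P',w')$, with both priors satisfying \eqref{H}, give the same law of $\mathbf Q$ if and only if $w=w'$ and $\kappa^2=\kappa'^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact range of the CLT]\label{th:cross}
Assume \eqref{H}, let $\lambda_N\to1$, and put $w_N=N^{1/3}(\lambda_N-1)$.
\begin{enumerate}
\item[(a)] If $w_N\to-\infty$, then $\sqrt{N(1-\lambda_N)}\,(q_{ab})_{a<b\le n}$ converges in law to $\mathcal N(0,\mI)$.
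\item[(b)] If $w_N\to+\infty$, and $P$ is symmetric or $\kappa\ne0$, then $\sqrt{N(\lambda_N-1)}\,(|q_{ab}|-\bq(\lambda_N))_{a<b\le n}$ converges in law to $\mathcal N(0,\Sigma_+)$, where
\[
\Sigma_+=\mI+\frac1{1+\omega}\,\mS+\frac4{\omega(1+\omega)}\,\mJ .
\]
\item[(c)] If $|w_N|\not\to\infty$, then no affine normalization of $q_{12}$ or of $|q_{12}|$ converges to a nondegenerate Gaussian.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{CCM}]
Every $\lambda\ne\lambda_c$ at which $p$ is twice differentiable is regular. Indeed, wherever $p$ is differentiable, $\bq$ is unique and $p'=\bq^2/4$ \cite{LM}. Below $\lambda_c$ we have $\Delta=1-\lambda(\E X^2)^2>0$ by \cite[Lemma 1]{EKJ}. Above $\lambda_c$, twice differentiability gives $\bq(\lambda')-\bq(\lambda)=O(|\lambda'-\lambda|)$. Subtracting the two fixed point equations then yields
\[
\Delta\big(\bq(\lambda')-\bq(\lambda)\big)=(1-\Delta)\bq(\lambda)(\lambda'-\lambda)/\lambda+O(|\lambda'-\lambda|^2).
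\]
This excludes $\Delta=0$, and $\Delta\ge0$ at a maximum. So Theorem \ref{th:clt} contains \cite[Theorem 1]{CCM}, read with the exclusion of critical points made in the last section of that paper. The exclusion is necessary: under \eqref{H}, $p$ is twice differentiable at $\lambda=1$, where Theorem \ref{th:crit} applies.
\end{remark}

\begin{remark}[Ising spins]
For uniform $\pm1$ spins, $F'(r)=\E\mathsf v^2<1$ when $r>0$, so \eqref{H} holds with $\kappa=0$. Moreover $F$ is concave \cite{DAM} and $F(r)=r-r^2+O(r^3)$. Hence $F'(r)<F(r)/r$ for $r>0$, and every $\lambda\ne1$ is regular. Our theorems thus cover the entire Nishimori line of the SK model.

Skewed priors satisfying \eqref{H} also exist. The expansion \eqref{eq:psi} is uniform over standardized laws on $[-K,K]$, the function $\psi$ is continuous in $(P,r)$, and $\psi(r)\le r/2$. So \eqref{H} is an open condition among these laws.
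\end{remark}

\section{Methods and preliminary results}\label{sec:tools}

Positive constants $c,C$ may change from line to line and never depend on $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $e^{-N^c}$ for large $N$.

\subsection{Properties of the cavity measure}

We need a compact notation for iterated cavity derivatives. Let $U_m$ be an expression that involves the replicas $1,\dots,n$ and a fixed number of further replica labels, each summed over $\{1,\dots,m\}$. The symbol $\sum_{ab}$ denotes the sum over unordered pairs of distinct labels in this set. Group the terms according to which labels coincide. By exchangeability, $\nu(U_m)$ is then a polynomial in $m$ for $m\ge n$. \emph{We write $\hat\nu(U)$ for the value of this polynomial at $m=1$.}

Thus $\hat\nu=\nu$ on expressions without summed labels, and terms with a factor $m-1$ vanish under $\hat\nu$. For example, $\hat\nu(f\sum_{ab}1)=0$. By Lagrange interpolation, $\hat\nu(U)$ is a fixed linear combination of finitely many $\nu(U_m)$. Error bounds valid for each fixed $m$ therefore pass to $\hat\nu$. Finally, if the family $U_{ab}$ is covariant under permutations of the labels larger than $n$, counting pairs gives
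\begin{equation}\label{eq:sum}
\hat\nu\Big(\sum_{ab}U_{ab}\Big)=\sum_{a<b\le n}\hat\nu(U_{ab})-(n-1)\sum_{a\le n}\hat\nu(U_{a,n+1})+\binom n2\hat\nu(U_{n+1,n+2}).
\end{equation}
In particular, an estimate proved for each fixed pair $ab$ may be summed under $\hat\nu$.

Let $\sigma^*$ be a signal, $\mathcal D$ some data, and $\phi_0,\phi_1$ bounded vector-valued functions of $(\mathcal D,\sigma)$. Suppose that besides $\mathcal D$ we observe
\[
\varphi_t(\sigma^*)=\big(\sqrt{1-t}\,\phi_0(\sigma^*),\sqrt t\,\phi_1(\sigma^*)\big)
\]
in independent standard Gaussian noise. Let $\nu_t$ be the quenched law of $\mathcal D$ and of replicas $\sigma^a$ from the resulting posterior. Put
\[
k_{ab}=\phi_1(\sigma^a)\cdot\phi_1(\sigma^b)-\phi_0(\sigma^a)\cdot\phi_0(\sigma^b),\qquad V=\sum_{ab}k_{ab}.
\]

\begin{lemma}\label{lem:cav}
Let $f$ be a bounded function of $\mathcal D$ and $n$ replicas. Then $\partial_t^j\nu_t(f)=\hat\nu_t(fV^j)$. If $|k_{ab}|\le C_0$, then $\nu_t(|f|)\le C\nu_{t'}(|f|)$ for all $t,t'\in[0,1]$, and
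\begin{equation}\label{eq:taylor}
\nu_1(f)=\sum_{j<J}\frac{\hat\nu_0(fV^j)}{j!}+O\Big(\nu_0\big(|f|\max_{a<b\le n+2J}|k_{ab}|^J\big)\Big).
\end{equation}
The constants depend only on $C_0,n,J$. The same statements hold if a constant is subtracted from all the $k_{ab}$.
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $\sigma^*$ given $\mathcal D$, and let $e_t(\sigma)=\exp(z\cdot\varphi_t(\sigma)-|\varphi_t(\sigma)|^2/2)$ for a standard Gaussian vector $z$. The new observation has density $\int e_t\,d\pi$ with respect to the law of $z$. Hence
\[
\nu_t(f)=\E\Big[\Big(\int e_t\,d\pi\Big)^{1-n}\int f\prod_{a\le n}e_t(\sigma^a)\,d\pi^{\otimes n}\Big].
\]
Differentiate and integrate by parts in $z$. The diagonal terms cancel against the derivative of $|\varphi_t|^2/2$. What remains is the right side of \eqref{eq:sum} with $U_{ab}=fk_{ab}$, as in \cite[Appendix A]{CCM}. This proves the case $j=1$, and the formula is unchanged by a constant shift of $k_{ab}$. To pass from $j$ to $j+1$, apply the case $j$ to each $fk_{ab}$ and use \eqref{eq:sum} again.

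If $|k_{ab}|\le C_0$, then $|\partial_t\nu_t(|f|)|\le C\nu_t(|f|)$, and Gronwall's lemma gives the comparison. Taylor's formula then gives \eqref{eq:taylor}.
\end{proof}

\subsection{Overlap concentration}

For $|s|\le1$ and $t\in\R$ define
\[
\Lambda(s,t)=\log\E\big[\ell_{\lambda|t|}(\sgn(t)z)\,\ell_{\lambda|t|}(z)^s\big]-\frac{s(1+s)}4\lambda t^2 .
\]
In the next lemma, spin $i$ may have its own prior $P_i$ on $[-K,K]$. We write $\Lambda_i$ for the corresponding function.

\begin{lemma}\label{lem:frac}
For $0<s<1$, $t\in\R$, $\rho\ge0$ and $\lambda$ in a bounded set,
\[
\nu\big(|q_{12}-t|\le N^{-1/2}\big)^2\le C\exp\sum_{i\le N}\big(\Lambda_i(s,t)+\Lambda_i(-s,\rho)\big).
\]
\end{lemma}

\begin{proof}
For a continuous centered Gaussian field $G$ and a finite measure $\pi$ on $[-K,K]^N$, put $M_\pi(G)=\int e^{G-\E G^2/2}d\pi$. Kahane's inequality \cite{Kahane} states that $\E M_\pi(G)^\alpha\le\E M_\pi(G')^\alpha$ for $0<\alpha<1$ whenever the covariance of $G$ is pointwise at least that of $G'$.

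Take $G(x)=\sqrt{\lambda/N}\sum_{i<j}z_{ij}x_ix_j$ and $G_\rho(x)=\sqrt{\lambda\rho}\sum_iz_ix_i$. At two points with overlap $q$, the covariance of $G$ is at least
\[
\tfrac12\lambda Nq^2-\tfrac12\lambda K^4\ge\lambda N\rho q-v,\qquad v=\tfrac12\lambda(N\rho^2+K^4).
\]
Adding an independent $\mathcal N(0,v)$ variable to $G$ multiplies $\E M_\pi(G)^\alpha$ by $e^{-\alpha(1-\alpha)v/2}$. Therefore
\begin{equation}\label{eq:kahane}
\E M_\pi(G)^\alpha\le Ce^{\alpha(1-\alpha)\lambda N\rho^2/4}\,\E M_\pi(G_\rho)^\alpha .
\end{equation}

The partition function $\mathcal Z$ is the density of $y$ with respect to pure noise. So $\E\mathcal Z^{-s}=\E M_\pi(G)^{1-s}$ with $\pi=\bigotimes_iP_i$, and \eqref{eq:kahane} gives
\[
\E\mathcal Z^{-s}\le C\exp\sum_i\Lambda_i(-s,\rho).
\]
Let $\mathcal Z_t$ be the contribution to $\mathcal Z$ of the set $|x\cdot x^*/N-t|\le N^{-1/2}$. On this set,
\[
\frac\lambda N\sum_{i<j}x_ix_jx_i^*x_j^*\le\lambda t\,x\cdot x^*-\frac{\lambda Nt^2}2+\frac\lambda2 .
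\]
Conditionally on $x^*$, use \eqref{eq:kahane} with $\alpha=s$, with $|t|$ in place of $\rho$, and with $d\pi=e^{\lambda t\,x\cdot x^*}\prod_idP_i$. Put $r=\lambda|t|$. After averaging over $x^*$, the right side factorizes into one-site terms
\[
\E\,\ell_r(z+\sgn(t)\sqrt rX)^s=\E\,\ell_r(\sgn(t)z)\ell_r(z)^s.
\]
Thus $\E\mathcal Z_t^s\le C\exp\sum_i\Lambda_i(s,t)$. By the Nishimori identities, the probability in the statement equals
\[
\E[\mathcal Z_t/\mathcal Z]\le\E(\mathcal Z_t/\mathcal Z)^{s/2}\le(\E\mathcal Z_t^s)^{1/2}(\E\mathcal Z^{-s})^{1/2}.\qedhere
\]
\end{proof}

From now on $\tau=\lambda-1$. We measure the asymmetry of the prior by the continuous function $\mathfrak a(r)=\E[(\ell_r(z)-\ell_r(-z))^2;\,|z|\le1]$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:scalar}
Let $0\le q\le K^2$ and $|s|\le1$, and let $\lambda$ lie in a bounded set.
\begin{enumerate}
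\item[1)] $\Lambda(s,q)\le s\Phi(q)+Cs^2$. For $s>0$, $\Lambda(s,-q)\le\Lambda(s,q)-cs\,\mathfrak a(\lambda q)$. If $P$ is not symmetric, then $\mathfrak a(r)>0$ for $r>0$.
\item[2)] If $\E X=0$ and $\E X^2=1$, then as $r\to0$
\begin{equation}\label{eq:psi}
\psi(r)=\frac{r^2}4-\frac{\omega r^3}6+O(r^4).
\end{equation}
If also $\kappa\ne0$, then $\mathfrak a(r)\ge cr^3$ for small $r$.
\item[3)] Under \eqref{H}, for $|\tau|\le1/2$,
\[
\Lambda(s,q)\le s\Phi(q)+Cs^2(|\tau|q^2+q^3),\qquad\Phi(q)\le\lambda\tau q^2/4-cq^3 .
\]
\item[4)] Under \eqref{H}, $\lambda$ is regular for all small $\tau\ne0$. For $\tau<0$ we have $\bq=0$, $\Delta=|\tau|$ and $\Delta\Sigma=\mI$. As $\tau\downarrow0$ we have $\bq=\tau/\omega+O(\tau^2)$, $\Delta=\tau+O(\tau^2)$ and $\Delta\Sigma\to\Sigma_+$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tail}
Suppose that each spin has one of two fixed priors satisfying \eqref{H}, and that $|\tau|\le1/2$. Then
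\begin{equation}\label{eq:tail}
\nu(|q_{12}|\ge t)\le C\sqrt N\,e^{-cNt^3}\qquad\text{for all }t\ge C|\tau|.
\end{equation}
Consequently, for $\tau=wN^{-1/3}$, $N\ge2$ and $k\ge1$,
\begin{equation}\label{eq:logmom}
\nu\big(|N^{1/3}q_{12}|^k\big)^{1/k}\le C_k(|w|+\log N).
\end{equation}
\end{lemma}

\begin{proof}
By parts 1) and 3) of Lemma \ref{lem:scalar}, a small fixed $s>0$ gives $\Lambda_i(s,t)\le C|\tau|t^2-c|t|^3$ for $|t|\le K^2$. Also $\Lambda_i(-s,0)=0$. Cover $\{t\le|q|\le K^2\}$ by $O(\sqrt N)$ intervals of radius $N^{-1/2}$ centered in that set, and apply Lemma \ref{lem:frac} with $\rho=0$. Integrating \eqref{eq:tail} gives \eqref{eq:logmom}.
\end{proof}

We prove the Gaussian limits at fixed $\lambda$ and near the critical point together. Call a sequence of pairs $(N,\lambda)$ with $N\to\infty$ \emph{admissible} if one of the following holds.
\begin{enumerate}
\item[(i)] $\lambda$ is fixed and regular.
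\item[(ii)] \eqref{H} holds, $\tau\to0$ with constant sign, and $N|\tau|^3\ge N^c$ for some $c>0$. If $\tau>0$, then $P$ is symmetric or $\kappa\ne0$.
\end{enumerate}
In both cases either $\bq=0$ or $c\Delta\le\bq\le C\Delta$.

\begin{lemma}\label{lem:loc}
Along an admissible sequence, for every $\eta>0$, we have $|\tilde q_{12}-\bq|\le\eta\Delta$ w.o.p.
\end{lemma}

\begin{proof}
It suffices to consider overlap values $|t|\le C\Delta$. This is trivial in case (i) and follows from \eqref{eq:tail} in case (ii). In this range, Lemma \ref{lem:scalar} gives
\[
\Lambda(s,t)+\Lambda(-s,\bq)\le-s\big[\Phi(\bq)-\Phi(|t|)+c\,\mathfrak a(\lambda|t|)\mathbf 1_{t<0}\big]+Cs^2\Delta^3 .
\]
If $\big||t|-\bq\big|\ge\eta\Delta$, the bracket is at least $c_\eta\Delta^3$. In case (i) this follows from uniqueness of the maximizer. In case (ii) it follows from $\Phi(q)=\tau q^2/4-\omega q^3/6+O(\tau^4)$. If $P$ is asymmetric, $\bq>0$ and $t\le-\bq/2$, the bracket is at least $c\Delta^3$ because of the term $\mathfrak a$.

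Choose $s$ small, depending on $\eta$. Apply Lemma \ref{lem:frac} with $\rho=\bq$ to $O(\sqrt N)$ intervals covering the excluded values. The probability of failure is at most $C\sqrt Ne^{-cN\Delta^3}$.
\end{proof}

\subsection{A lemma on signs}

When the symmetry is broken, the cavity field must know to which of the two phases a configuration belongs. We construct the label from the data of the other spins, so that the Nishimori identities are preserved. Let $\mathcal D=(y_{ij})_{i<j<N}$, let $\mu$ be the posterior of the first $N-1$ spins given $\mathcal D$, and put $q^-_{ab}=N^{-1}\sum_{i<N}x_i^ax_i^b$.

\begin{lemma}\label{lem:sign}
Along an admissible sequence there is a function $\theta=\theta(\mathcal D,x)\in\{-1,1\}$ of $\mathcal D$ and the first $N-1$ spins such that, for every $\eta>0$,
\[
|\theta(x^1)\theta(x^2)q_{12}^--\bq|\le\eta\Delta\qquad\text{w.o.p.\ under }\E\mu^{\otimes2}.
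\]
If the symmetry is not broken, one can take $\theta\equiv1$.
\end{lemma}

\begin{proof}
Apply the comparison in Lemma \ref{lem:cav} with $\phi_0=0$ and $\phi_1=\sqrt{\lambda/N}\,(x_ix_N)_{i<N}$. Since $N^{-1}=o(\Delta)$, Lemma \ref{lem:loc} also holds for $q_{12}^-$ under $\E\mu^{\otimes2}$. Only the case of broken symmetry remains, and there it suffices to prove that $\sgn q_{12}^-=\theta(x^1)\theta(x^2)$ w.o.p.

Divide all configurations by $\sqrt{N\bq}$, so that $|x|^2\le N$ for large $N$. Fix a small $\eta$. By Markov's inequality there is $c>0$ such that, with $\zeta=e^{-N^c}$, the data satisfy w.o.p.
\[
\mu^{\otimes2}\big(\big||x\cdot x'|-1\big|>\eta\big)\le\zeta^4 .
\]
Fix such data. Let $M=\int xx^\intercal d\mu$, let $v$ be a measurably chosen unit top eigenvector of $M$, and put $\theta(x)=\sgn(x\cdot v)$, with $\sgn0=1$.

We first show that $v^\intercal Mv=1+O(\eta)$, by a fourth moment bound of Welch type. With $T=\int x^{\otimes4}d\mu$, we have
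\[
\tr M^2=\int(x\cdot x')^2d\mu^{\otimes2}=1+O(\eta),\qquad\|T\|^2=\int(x\cdot x')^4d\mu^{\otimes2}=1+O(\eta).
\]
Pair $T$ with the tensor $\frac13(M_{ij}M_{kl}+M_{ik}M_{jl}+M_{il}M_{jk})$. Jensen's inequality and Cauchy--Schwarz give
\[
(\tr M^2)^2\le\int(x^\intercal Mx)^2d\mu\le\|T\|\Big(\frac{(\tr M^2)^2+2\tr M^4}3\Big)^{1/2}.
\]
Hence $\tr M^4\ge1-O(\eta)$. The claim follows from $\tr M^4/\tr M^2\le(v^\intercal Mv)^2\le\tr M^2$.

For a set $E$ with $\mu(E)\ge\zeta$, let $M_E=\int xx^\intercal d\mu(x\mid E)$. Any two such sets satisfy $\tr(M_EM_{E'})=1+O(\eta)$. So $\tr(M_E-M)^2=O(\eta)$, and $|v^\intercal M_Ev-1|\le C\sqrt\eta$. It follows that each of the sets $\{(x\cdot v)^2>1+C\sqrt\eta\}$ and $\{(x\cdot v)^2<1-C\sqrt\eta\}$ has mass less than $\zeta$.

Finally, put $u(x)=\theta(x)(x-(x\cdot v)v)$, so that
\[
u(x)\cdot u(x')=\theta(x)\theta(x')\,x\cdot x'-|x\cdot v|\,|x'\cdot v| .
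\]
Discard a set of pairs of mass at most $5\zeta$. On the remaining pairs, $|u(x)\cdot u(x')|\le1/2$ if $\sgn(x\cdot x')=\theta(x)\theta(x')$, and $u(x)\cdot u(x')\le-1$ otherwise. Let $\beta$ be the mass of the pairs of the second kind. For odd $k$,
\[
0\le\Big\|\int u(x)^{\otimes k}d\mu\Big\|^2=\int\big(u(x)\cdot u(x')\big)^kd\mu^{\otimes2}\le2^{-k}-\beta+5\zeta N^k .
\]
Taking $k$ of order $N^{c/2}$ gives $\beta\le e^{-N^{c/3}}$ for large $N$.
\end{proof}

\section{Proof of Theorem \ref{th:clt}}\label{sec:clt}

We prove a statement that is uniform near the critical point.

\begin{proposition}\label{prop:clt}
Along an admissible sequence, put $h=(N\Delta)^{-1/2}$ and $\xi_{ab}=(\tilde q_{ab}-\bq)/h$. For every test function $f$,
\[
\nu(f(\xi))=\E f(\mathbf g)+O\big((N\Delta^3)^{-1/2}\big),\qquad\mathbf g\sim\mathcal N(0,\Delta\Sigma).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the interpolation.} Take $\mathcal D$ and $\theta$ from Lemma \ref{lem:sign}, and put $e=\theta(x)x_N$. Use Lemma \ref{lem:cav} with
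\[
\phi_0=\sqrt{\lambda\bq}\;e,\qquad\phi_1=\sqrt{\lambda/N}\,(x_ix_N)_{i<N}.
\]
Then $\nu_1=\nu$ and
\[
k_{ab}=\lambda h\,e^ae^b\xi^-_{ab},\qquad\xi_{ab}^-:=\big(\theta(x^a)\theta(x^b)q_{ab}^--\bq\big)/h .
\]
Either $\theta\equiv1$ or $P$ is symmetric. In both cases $e^*$ has law $P$ and is independent of $\mathcal D$ and $(x_i^*)_{i<N}$. So under $\nu_0$ the $e^a$ are replicas of the scalar channel at $r=\lambda\bq$, independent of $\xi^-$. In particular,
\[
\nu_0(e^ae^b)=\bq,\qquad\nu_0\big((e^ae^b-\bq)e^ce^d\big)=\mC_{ab,cd},\qquad\mC:=c_2\mI+c_1\mS+c_0\mJ .
\]

\emph{Step 2: the cavity equation.} Let $\|f\|_d\le1$, and put $M_k=\nu_0((1+|\xi_{12}^-|)^k)$ and $\xi_{ab}^+=\xi_{ab}^-+h\Delta\,e^ae^b$. By Lemmas \ref{lem:cav} and \ref{lem:sign}, $\xi=\xi^+$ w.o.p.\ under $\nu$. If the symmetry is broken, also $\sgn q_{ab}=\theta(x^a)\theta(x^b)$ w.o.p. All variables are polynomially bounded in $N$. Symmetry among the sites therefore gives, for each fixed pair $ab$,
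\[
h\,\nu\big(\xi_{ab}^+f(\xi^+)\big)=\nu\big((e^ae^b-\bq)f(\xi^+)\big)+O(h^2).
\]
From here on, $f$ and $\nabla f$ are evaluated at $\xi^-$. Since $\Delta\le1$, \eqref{eq:taylor} with $J=1$ shows that the left side is $h\nu_0(\xi^-_{ab}f)+O(h^2M_{d+2})$. On the right, expand
\[
f(\xi^+)=f+h\Delta\sum_{c<c'\le n}e^ce^{c'}\partial_{cc'}f+O\big(h^2(1+|\xi^-|)^d\big).
\]
Apply \eqref{eq:taylor} with $J=2$ to the first term and with $J=1$ to the second. After division by $h$,
\begin{equation}\label{eq:linear}
\hat\nu_0\big(((\mI-\lambda\mC)\xi^-)_{ab}\,f\big)=\Delta\,\nu_0\big((\mC\nabla f)_{ab}\big)+O(hM_{d+2}).
\end{equation}

\emph{Step 3: inversion.} With $m$ replicas,
\[
\mS^2=(m-2)\mS+4\mJ,\qquad\mS\mJ=\mJ\mS=2(m-1)\mJ,\qquad\mJ^2=\tbinom m2\mJ .
\]
Also $\mI-\lambda\mC=\Delta\mI-\lambda c_1\mS-\lambda c_0\mJ$. Substituting \eqref{eq:Sigma}, we find that modulo multiples of $m-1$
\[
(\mI+\lambda\Sigma)(\mI-\lambda\mC)=\mI,\qquad(\mI+\lambda\Sigma)\mC=\Sigma .
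\]
Since $c_0,c_1\le K^2\bq\le C\Delta$, the entries of $\Sigma$ are $O(1/\Delta)$. Multiply \eqref{eq:linear} by a row of $\mI+\lambda\Sigma$ and sum using \eqref{eq:sum}. With $\varepsilon=h/\Delta=(N\Delta^3)^{-1/2}$, we get for $a<b\le n$
\begin{equation}\label{eq:stein}
\nu_0(\xi_{ab}^-f)=\nu_0\big((\Delta\Sigma\,\nabla f)_{ab}\big)+O(\varepsilon M_{d+2}).
\end{equation}
The two main terms involve only the first $n$ replicas.

\emph{Step 4: moments and conclusion.} Take $f(u)=u_{12}^{2k-1}$ in \eqref{eq:stein}. Lemma \ref{lem:sign} says that $\varepsilon|\xi_{12}^-|\le\eta$ w.o.p. Hence, for large $N$,
\[
\nu_0\big((\xi_{12}^-)^{2k}\big)\le C\nu_0\big((\xi_{12}^-)^{2k-2}\big)+C+C\eta\,\nu_0\big((\xi_{12}^-)^{2k}\big),
\]
with $C$ independent of $\eta$. Choose $\eta$ small and induct on $k$. Every $M_k$ is then bounded.

Now let $f$ be any test function, and let $\mathbf g$ be independent of $\xi^-$. Differentiate $\E\nu_0(f(\sqrt t\,\xi^-+\sqrt{1-t}\,\mathbf g))$ in $t$. Integrate by parts in $\mathbf g$, and apply \eqref{eq:stein} to $u\mapsto\partial_{ab}f(\sqrt t\,u+\sqrt{1-t}\,\mathbf g)$. The second derivative terms cancel, leaving $O(\varepsilon/\sqrt t)$. Integration gives $\nu_0(f(\xi^-))=\E f(\mathbf g)+O(\varepsilon)$. Finally, \eqref{eq:taylor} gives $\nu(f(\xi))=\nu_0(f(\xi^-))+O(h)$, and $h\le\varepsilon$.
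\end{proof}

Case (i) is the first assertion of Theorem \ref{th:clt}. If the symmetry is broken, multiplying the replicas by independent uniform signs preserves $\nu$ and leaves every $|q_{ab}|$ unchanged. The array $(\sgn q_{ab})$ has product form w.o.p., as noted in Step 2. The second assertion follows. \qed

\section{Proof of Theorem \ref{th:crit}}\label{sec:crit}

Let $\gamma_N=N^{-1}+wN^{-4/3}$ be the value of the coupling $\lambda/N$. We write $\nu_{N,w}(f)$ for the quenched expectation of $f((N^{1/3}q_{ab}))$ with $N$ spins and this coupling. The main step is the following estimate.

\begin{proposition}[Cavity computation]\label{prop:step}
Assume \eqref{H} and $|w|\le N^{1/3}/2$. For an integer $d\ge0$, put $R=1+|w|+\nu_{N,w}(u_{12}^{2d+6})^{1/(2d+6)}$. Then every test function $f$ of $n$ replicas satisfies
\[
|\nu_{N+1,w}(f)-\nu_{N,w}(f)|\le C\,\|f\|_d\,R^C\,N^{-4/3},
\]
where $C$ depends only on $K$, $n$ and $d$.
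\end{proposition}

\begin{proof}
Assume $\|f\|_d\le1$. Put $\delta=N^{-1/3}$, and write $O_*(\delta^j)$ for a quantity bounded by $CR^C\delta^j$. Let $\nu^\circ$ be the quenched measure with $N$ spins and coupling $\gamma_{N+1}$. We expand both terms around $\nu^\circ$. In this proof $Q_{ab}=\delta^2\sum_{i\le N}x_i^ax_i^b$, and functions are evaluated at $Q$ unless stated otherwise. Define
\[
A=\frac12\sum_{ab}Q_{ab}^2,\qquad B=\sum_{a<b<c\le m}Q_{ab}Q_{bc}Q_{ac}+\frac{\kappa^2}6\sum_{ab}Q_{ab}^3,\qquad D=\sum_{ab}Q_{ab}\partial_{ab}.
\]

\emph{Step 1: changing the coupling.} We have
\[
0<\gamma_N-\gamma_{N+1}=\delta^6+\tfrac43w\delta^7+O(\delta^9).
\]
Signal-to-noise ratios of independent Gaussian observations add. So Lemma \ref{lem:cav}, with $\phi_0=0$ and $\phi_1=\sqrt{\gamma_N-\gamma_{N+1}}\,(x_ix_j)_{i<j}$, interpolates from $\nu^\circ$ to $\nu_{N,w}$. After subtracting a constant,
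\begin{equation}\label{eq:kcoupling}
k_{ab}=\frac{\gamma_N-\gamma_{N+1}}{2\delta^4}\big(Q_{ab}^2-\delta\rho_{ab}\big),\qquad\rho_{ab}=\frac1N\sum_{i\le N}\big((x_i^ax_i^b)^2-1\big).
\end{equation}
This kernel is bounded, so $R$ also controls the moments of $Q_{12}$ under $\nu^\circ$.

To bound $\rho_{12}$, let $\rho_{12}^-$ be the same sum without its last term. Symmetry among the sites gives
\[
\nu^\circ(\rho_{12}^2)=\nu^\circ\big(((x_N^1x_N^2)^2-1)\rho_{12}^-\big)+O(N^{-1}).
\]
The expectation on the right vanishes when the last spin is decoupled, because $\E X^2=1$. Lemma \ref{lem:cav} with $J=1$ and Cauchy--Schwarz bound it by $C\nu^\circ(\rho_{12}^2)^{1/2}\nu^\circ(q_{12}^2)^{1/2}+C/N$. Therefore $\nu^\circ(\rho_{12}^2)=O_*(\delta^2)$. Now \eqref{eq:taylor}, with $J=2$ and the kernel \eqref{eq:kcoupling}, gives
\begin{equation}\label{eq:old}
\nu_{N,w}(f)=\nu^\circ(f)+\big(\delta^2+\tfrac43w\delta^3\big)\hat\nu^\circ(fA)+O_*(\delta^4).
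\end{equation}

\emph{Step 2: adding a spin.} Let $\nu^+$ be the quenched measure with $N+1$ spins and coupling $\gamma_{N+1}$. Call the new spin $\epsilon$, and put $Q_{ab}^+=Q_{ab}+\delta^2\epsilon^a\epsilon^b$. Use Lemma \ref{lem:cav} with $\phi_0=0$ and $\phi_1=\sqrt{\gamma_{N+1}}\,\epsilon x$. Then
\[
V=\lambda'\delta W,\qquad W=\sum_{ab}Q_{ab}\epsilon^a\epsilon^b,\qquad\lambda'=N\gamma_{N+1}=1+w\delta+O(\delta^3).
\]
At $t=0$ the $\epsilon^a$ are i.i.d.\ with law $P$ and independent of $Q$. Denote their expectation by $\E_\epsilon$. For a bounded function $\chi$ of finitely many $\epsilon^a$, and for $\|g\|_{d+2}\le C$, \eqref{eq:taylor} with $J=4$ yields
\begin{equation}\label{eq:master}
\nu^+\big(\chi\,g(Q^+)\big)=\hat\nu^\circ\,\E_\epsilon\Big[\chi\Big(g+\delta^2\sum_{ab}\epsilon^a\epsilon^b\partial_{ab}g\Big)\sum_{j\le3}\frac{(\lambda'\delta W)^j}{j!}\Big]+O_*(\delta^4).
\end{equation}
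A monomial in $W^j$ is a multigraph with $j$ edges on the replica labels. Its mean vanishes if some vertex has degree one. For $1\le j\le3$, only the double edge, the triple edge and the triangle survive. Hence
\[
\E_\epsilon W=0,\qquad\tfrac12\E_\epsilon W^2=A,\qquad\tfrac16\E_\epsilon W^3=B.
\]
Differentiating in $Q_{ab}$ gives $\E_\epsilon[\epsilon^a\epsilon^bW]=Q_{ab}$ and $\frac12\E_\epsilon[\epsilon^a\epsilon^bW^2]=\partial_{ab}B$. The choices $\chi=1$ and $\chi=\epsilon^a\epsilon^b$ in \eqref{eq:master} now give
\begin{align}
\nu^+\big(g(Q^+)\big)&=\hat\nu^\circ\big(g+(\delta^2+2w\delta^3)gA+\delta^3(gB+Dg)\big)+O_*(\delta^4),\label{eq:add}\\
\nu^+\big(\epsilon^a\epsilon^bg(Q^+)\big)&=\hat\nu^\circ\big((\delta+w\delta^2)Q_{ab}g+\delta^2(g\,\partial_{ab}B+\partial_{ab}g)\big)+O_*(\delta^3).\label{eq:add2}
\end{align}

\emph{Step 3: an integration by parts formula.} Let $\|g\|_{d+1}\le C$. Symmetry among the $N+1$ sites gives
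\[
\nu^+\big(Q_{ab}^+g(Q^+)\big)=(\delta^{-1}+\delta^2)\,\nu^+\big(\epsilon^a\epsilon^bg(Q^+)\big).
\]
By \eqref{eq:add}, the left side is $\nu^\circ(Q_{ab}g)+O_*(\delta^2)$. Insert \eqref{eq:add2} on the right. The terms of order one cancel, and division by $\delta$ leaves
\begin{equation}\label{eq:SD}
\hat\nu^\circ\big(\partial_{ab}g+g\,\partial_{ab}(wA+B)\big)=O_*(\delta).
\end{equation}
Take $g=Q_{ab}f$ and sum over $ab$ using \eqref{eq:sum}. We have $\hat\nu^\circ(f\sum_{ab}1)=0$, $DA=2A$ and $DB=3B$. Thus
\begin{equation}\label{eq:dilation}
\hat\nu^\circ\big(Df+f(2wA+3B)\big)=O_*(\delta).
\end{equation}

\emph{Step 4: cancellation.} The rescaled overlap of the system with $N+1$ spins is $(1+\delta^3)^{-2/3}Q^+$. Also $\nu^+((Df)(Q^+))=\nu^\circ(Df)+O_*(\delta)$, by \eqref{eq:taylor} with $J=1$. Therefore
\[
\nu_{N+1,w}(f)=\nu^+\big(f(Q^+)\big)-\tfrac23\delta^3\nu^\circ(Df)+O_*(\delta^4).
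\]
Insert \eqref{eq:add} and subtract \eqref{eq:old}:
\[
\nu_{N+1,w}(f)-\nu_{N,w}(f)=\frac{\delta^3}3\,\hat\nu^\circ\big(Df+f(2wA+3B)\big)+O_*(\delta^4).
\]
By \eqref{eq:dilation}, the right side is $O_*(\delta^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:crit}]
\emph{(a).} Let $w$ range over a bounded set. By \eqref{eq:logmom}, $R\le C\log N$, so the increments in Proposition \ref{prop:step} are summable. Thus $\nu_{N,w}(f)$ converges, uniformly in $w$, for every test function. Applied to even powers, this shows that all moments of $N^{1/3}q_{12}$ are bounded uniformly in $N$ and $w$. The arrays are therefore tight and converge in law, with all moments. The limits are consistent in $n$ and define $\mathbf Q$.

We now know that $R\le C$. A second application of Proposition \ref{prop:step} removes the logarithms:
\begin{equation}\label{eq:rate}
|\nu_{N,w}(f)-\E f(\mathbf Q)|\le C\|f\|_dN^{-1/3}.
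\end{equation}
As in \eqref{eq:kcoupling}, $\partial_w\nu_{N,w}(f)=\frac12\hat\nu_{N,w}\big(f\sum_{ab}(N^{2/3}q_{ab}^2-\delta\rho_{ab})\big)$. This is bounded uniformly in $N$, which gives continuity in $w$.

\emph{(b).} By \eqref{eq:old}, $\nu^\circ$ and $\nu_{N,w}$ have the same limit on test functions. Let $N\to\infty$ in \eqref{eq:SD}. In
\[
\partial_{ab}B=\frac{\kappa^2}2Q_{ab}^2+\sum_{c\ne a,b}Q_{ac}Q_{bc},
\]
the $m-n$ labels $c>n$ contribute equally. Setting $m=1$ gives \eqref{eq:SDlimit}.

\emph{(c).} Put $T(u)=\Prob(|Q_{12}|>u)$. Apply \eqref{eq:rate} to a smooth function between the indicators of $\{|\cdot|>u+1\}$ and $\{|\cdot|>u\}$, with $\|f\|_0\le C$. Together with \eqref{eq:tail}, this gives, for large $u$ and $N$,
\[
T(u+1)\le C\sqrt Ne^{-cu^3}+CN^{-1/3}.
\]
The choice $N=\lceil e^{cu^3}\rceil$ proves the upper bound.

For $n=2$, \eqref{eq:SDlimit} reads $\E g'(Q_{12})=-\E[g(Q_{12})U]$, where
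\[
U=wQ_{12}+\tfrac{\kappa^2}2Q_{12}^2-Q_{13}Q_{23}.
\]
So $|\E g'(Q_{12})|\le\E|U|\sup|g|$, and $Q_{12}$ has a bounded density. The upper tail bound implies $\E e^{c|U|^{3/2}}<\infty$ for some $c>0$. Let $g$ approximate $\sgn(\cdot)\mathbf 1_{|\cdot|>u}$. For almost every $u$ with $T(u)>0$ we obtain
\[
-T'(u)\le\E\big[|U|;\,|Q_{12}|>u\big]\le CT(u)\big(\log(e/T(u))\big)^{2/3}.
\]
The last step is Jensen's inequality, conditionally on $|Q_{12}|>u$. Hence $(\log(e/T))^{1/3}$ has bounded derivative as long as $T>0$. Since $T$ is continuous and $T(0)=1$, it never vanishes, and the lower bound follows.

\emph{(d).} Suppose that $w=w'$ and $\kappa^2=\kappa'^2$. Reflecting a prior does not change the law of the overlaps, so we may assume $\kappa=\kappa'$. In a system of $N+1$ spins, replace the prior $P$ by $P'$ one site at a time. Two consecutive systems arise by adding one spin to the same system of $N$ spins.

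The derivation of \eqref{eq:add} does not use symmetry among the sites, and its main term depends only on the first three moments of the added spin. The moments of the overlaps of the mixed system are controlled by \eqref{eq:logmom}. Each replacement therefore changes the expectation of a test function by $O(N^{-4/3}\log^CN)$. The total change tends to zero, so the two limits agree.

Conversely, suppose that the two laws agree. Subtracting the two versions of \eqref{eq:SDlimit} with $n=2$ shows that
\[
(w-w')Q_{12}+\tfrac12(\kappa^2-\kappa'^2)Q_{12}^2=0\qquad\text{almost surely}.
\]
Since $Q_{12}$ has a density, both coefficients vanish.
\end{proof}

\section{Proof of Theorem \ref{th:cross}}\label{sec:cross}

Proposition \ref{prop:clt} requires $|w_N|$ to grow like a power of $N$. We remove this requirement by passing to a smaller system with the same value of $w$.

Let $|w|\ge2$ and $N_0=\lceil|w|^L\rceil$, where $L\ge9$ is a sufficiently large constant. Proposition \ref{prop:step} and \eqref{eq:logmom} give, for $N\ge N_0$,
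\begin{equation}\label{eq:renorm}
|\nu_{N,w}(f)-\nu_{N_0,w}(f)|\le C\|f\|_0\sum_{k\ge N_0}\frac{(|w|+\log k)^C}{k^{4/3}}\le\frac{C\|f\|_0}{w^2}.
\end{equation}

For (a) and (b), take $w=w_N$. By passing to subsequences, we may assume that $N\le N_0$ throughout or that $N>N_0$ throughout. In the first case the sequence $(N,\lambda_N)$ is admissible. The result then follows from Proposition \ref{prop:clt} and Lemma \ref{lem:scalar}, part 4). Note that in (b) we have $\tilde q_{ab}=|q_{ab}|$ w.o.p., by Lemma \ref{lem:loc}.

In the second case the sequence $(N_0,1+wN_0^{-1/3})$ is admissible, so the result holds along it. For a smooth compactly supported $\varphi$, take
\[
f(u)=\varphi\big(\sqrt{|w|}\,u\big)\quad\text{in (a)},\qquad f(u)=\varphi\big(\sqrt w\,(|u_{ab}|-w/\omega)_{a<b\le n}\big)\quad\text{in (b)}.
\]
For large $|w|$ these functions are smooth, with $\|f\|_0\le C|w|$. So the right side of \eqref{eq:renorm} tends to zero. It remains to check the centering in (b). For $k\in\{N_0,N\}$, Lemma \ref{lem:scalar} gives
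\[
\sqrt w\,\big|k^{1/3}\bq(1+wk^{-1/3})-w/\omega\big|\le Cw^{5/2}N_0^{-1/3}\longrightarrow0 .
\]
This proves (a) and (b).

For (c), take a subsequence along which $w_N$ converges. By Theorem \ref{th:crit}(a), $N^{1/3}q_{12}$ converges in law to $Q_{12}$ along it. By Theorem \ref{th:crit}(c), $Q_{12}$ and $|Q_{12}|$ are nondegenerate and non-Gaussian. The convergence of types theorem completes the proof. \qed

\section{Conclusions and perspectives}\label{sec:concl}

The overlap array of the SK model has a limit law at every point of the Nishimori line, and the Gaussian regime ends exactly at the window of width $N^{-1/3}$. For general bounded priors, the CLT holds at every regular point. Under \eqref{H}, the critical laws are indexed by the position in the window and by the squared skewness.

Some cases are not covered. We do not treat first order transitions, degenerate maximizers with $\bq>0$, or the boundary value $\kappa^2=2$. Theorem \ref{th:cross}(b) leaves out asymmetric priors with $\kappa=0$.

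Our construction gives no closed formula for $\mathbf Q$, and we do not prove that \eqref{eq:SDlimit} characterizes its law. For $\kappa=0$, the analogy with \cite{DH2} suggests a description through the spectral edge of a critically spiked Gaussian matrix. By Theorem \ref{th:crit}(d), skewed priors would need a different one.

\appendix
\section{Intermediate results on the scalar channel}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Put $L(s,r)=\log\E\ell_r(z)^{1+s}$. Since $P$ has bounded support, $L$ is a smooth function of $(s,\sqrt r)$. It is even in $\sqrt r$, by the symmetry of $z$, and hence smooth in $r\ge0$. We have $L(0,r)=0$ and $\partial_sL(0,r)=\psi(r)$. Thus $\Lambda(0,q)=0$ and $\partial_s\Lambda(0,q)=\Phi(q)$.

\emph{1).} The first bound is Taylor's formula in $s$. For the second, write $\ell_\pm=\ell_r(\pm z)$. On $\{|z|\le1\}$ both are bounded above and away from zero, so
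\[
\E\ell_+^{1+s}-\E\ell_-\ell_+^s=\tfrac12\E(\ell_+-\ell_-)(\ell_+^s-\ell_-^s)\ge cs\,\mathfrak a(r).
\]
Since $\E\ell_+^{1+s}\le C$, the bound follows on taking logarithms. If $\mathfrak a(r)=0$ for some $r>0$, then the Laplace transform of $e^{-rx^2/2}dP(x)$ is even, and $P$ is symmetric.

\emph{2).} In every $L^k$ with $k<\infty$,
\[
Y:=\ell_r(z)-1=\frac r2(z^2-1)+\frac{\kappa r^{3/2}}6(z^3-3z)+O(r^2).
\]
This gives the bound on $\mathfrak a$. If $X'$ is an independent copy of $X$, then
\[
\E Y^2=\E e^{rXX'}-1=\frac{r^2}2+\frac{\kappa^2r^3}6+O(r^4).
\]
Also $\E Y=0$, $\E Y^3=r^3+O(r^4)$ and $\E Y^4=O(r^4)$. For $|s|\le1$ and $Y\ge-1$, the function $(1+Y)^{1+s}$ differs from its cubic Taylor polynomial by $O(Y^4)$. Therefore
\begin{equation}\label{eq:L}
L(s,r)=\frac{s(1+s)}4\Big(r^2+\frac{\kappa^2-2+2s}3\,r^3\Big)+O(r^4).
\end{equation}
By smoothness, this expansion may be differentiated in $s$ and $r$. Its $s$-derivative at zero is \eqref{eq:psi}.

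\emph{3).} By \eqref{eq:L}, $\partial_s^2\Lambda(s,q)=\lambda\tau q^2/2+O(q^3)$, which gives the first bound. By \eqref{eq:psi}, \eqref{H} and compactness, $\psi(r)\le r^2/4-cr^3$ on bounded intervals. This gives the second.

\emph{4).} For $\tau<0$, part 3) gives $\bq=0$. Then $c_2=1$ and $c_0=c_1=0$, and the assertions follow.

For small $\tau>0$, zero is not a maximizer by \eqref{eq:psi}, and part 3) confines the maximizers to $(0,C\tau]$. Near zero, $F(r)/r=1-\omega r+O(r^2)$ is strictly decreasing. So $q=F(\lambda q)$ has a unique solution in that interval, and $\bq=\tau/\omega+O(\tau^2)$. From $F'(r)=1-2\omega r+O(r^2)$ we get $\Delta=\tau+O(\tau^2)$.

Finally, $\mathsf m=O(\sqrt r)$ and $\mathsf v=1+O(\sqrt r)$ in every $L^k$ with $k<\infty$. Hence $c_2\to1$, $c_1/\tau\to1/\omega$ and $c_0=O(\tau^2)$. Substitution in \eqref{eq:Sigma} gives $\Delta\Sigma\to\Sigma_+$.
\end{proof}

\end{document}
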